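# Three Local Steps Suffice: The Exact Minimax Error of Heterogeneous-Horizon Local Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n\ge2$ nodes with unrelated $L$-smooth convex objectives communicate for $T$ rounds, and that node $i$ may evaluate $H_i$ gradients per round. With exact gradients and all $H_i\ge3$, we prove that the minimax error from initial distance $R$ is exactly
$$\frac{LR^2}{2}\sin^2\frac{\pi}{4T+2}.$$
This is asymptotically $32/\pi^2\approx3.24$ times smaller than the best error without local steps. For arbitrary unequal horizons we give a method with explicit server weights and error at most $c_HLR^2/T^2$, where $c_H$ is a one-dimensional integral. A matching lower bound shows that $c_H$ is sharp under a mild condition on the horizons. With minibatch gradients the method has an additional $O(T^{-1/2})$ term and no error floor.

## 1 Introduction

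Pasechnyuk-Vilensky and Takáč [1] study weighted aggregation for nodes with unequal local horizons. Their main rate for heterogeneous convex objectives (Theorem 4.2 and Corollary 4.3) is an $O(1/T)$ term plus a floor that does not decrease with $T$. They do not identify the best attainable rate or its dependence on the horizons.

The best known guarantees under unrestricted heterogeneity use no local steps. Accelerated minibatch SGD [2, 3] has optimization error $O(LR^2/T^2)$, and local computation cannot improve this order [4, 5]. With exact gradients, the optimized gradient method (OGM) [6, 7] has error $(1+o(1))LR^2/T^2$. It is exactly optimal among deterministic methods that use $T$ gradients of the global objective [8]. Corrected local methods [9, 10] remove client drift, and recent work sharpens the orders under Hessian similarity, smooth sample losses or interpolation [11–14]. The closest results on constants use proximal oracles: FedSplit [15] for strongly convex nodes, and OptISTA [16] for a single proximal term. To our knowledge, the exact value of local steps in the general convex problem was unknown.

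We determine this value. Each node follows a short path on a sphere, which sets its step sizes, and the server applies a weighted reflection. The server step adapts the Peaceman–Rachford reflection used in [15], and the local analysis follows the potential arguments for accelerated methods. The lower bounds use smoothed maxima of affine functions [8, 17] and random rotations [18].

**Contribution.** (1) An accelerated, floor-free rate for all horizon profiles, whose leading optimization constant beats OGM as soon as some $H_i\ge2$. (2) The exact minimax error for every $T$ and $n\ge2$ when all $H_i\ge3$, against all randomized methods. (3) The sharp leading constant when short and long horizons are mixed.

**Limitations.** As in the global rates of [1], all nodes participate in every round. The method needs $T$ in advance. Sharpness concerns the optimization term in high dimension. The noise term of our local method has no linear speedup in $n$, so minibatching remains preferable when noise dominates.

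## 2 Model

**Assumption 2.1 (Convex smooth model).** Let $F=\frac1n\sum_iF_i$, where each $F_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. The initial point is $0$, and $F$ has a minimizer $x_\star$ with $\|x_\star\|\le R$. Write $F_\star=F(x_\star)$.

**Assumption 2.2 (Minibatch gradients).** Node $i$ may draw $H_i$ minibatch gradients per round. Given the past, each is unbiased for $\nabla F_i$ at the queried point and has variance at most $v_i^2/b_i$. Put
$$\bar\sigma^2=\frac1n\sum_i\frac{v_i^2}{H_ib_i}.$$

These assumptions cover the sum-of-sums model of [1]. We need the variance bound only at the queried points, and we assume no invariant ball.

**Definition 2.3 (Minimax error).** In a *local method*, node $i$ makes at most $H_i$ sequential queries per round for the exact value and gradient of $F_i$. A query may depend on a shared random seed, on all nodes' answers from earlier rounds, and on the node's own earlier answers. The output $\hat x$ may depend on everything seen in $T$ rounds. Define
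$$\mathcal E_T=\sup_d\ \inf_{\text{methods}}\ \sup_{F_1,\dots,F_n}\mathbb E[F(\hat x)-F_\star],$$
where the last supremum is over Assumption 2.1. By rescaling, $\mathcal E_T$ is proportional to $LR^2$.

For $m\in[0,1]$ let
$$\Gamma_1(m)=2(1+m),\qquad \Gamma_2(m)=\frac{(1+m)^2}{1+2m},\qquad \Gamma_h(m)=1\quad(h\ge3).$$
The horizons enter through
$$\Gamma=\frac1n\sum_i\Gamma_{H_i},\qquad c_H=\frac18\left(\int_0^{\pi/2}\sqrt{\Gamma(\cos\theta)}\,d\theta\right)^2. \tag{1}$$
We have $\pi^2/32\le c_H\le1$, and $c_H=1$ only if all $H_i=1$. The proofs are in the appendices.

## 3 Local Viewpoint

Let $\mathbf e=(1,0,0)$. For a step $p\to p'$ between unit vectors of $\mathbb R^3$, write
$$s=1-\mathbf e\cdot p,\qquad s'=1-\mathbf e\cdot p',\qquad a=s'-s,\qquad B=1-p\cdot p'.$$
The step is *admissible* if $0<a\le B\le s'$.

**Definition 3.1 (Plan).** A plan of angle $\alpha\in(0,\pi/2)$ gives each node $i$ a path of admissible steps starting at $\mathbf e$, divided into $T$ rounds, and vectors $\beta_{i,1},\dots,\beta_{i,T+1}\in\mathbb R^3$. Let $p_{i,t}$ be the point reached after round $t$, and let $D_{i,t}=\beta_{i,t+1}-\beta_{i,t}$. We require:

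- **(P1)** $\beta_{i,t}\cdot(p-p')=a$ for every step of node $i$ in round $t$.
- **(P2)** $\frac1n\sum_i\|\beta_{i,t}\|^2=\sin^2\alpha$ for every $t$.
- **(P3)** $D_{i,t}\cdot\mathbf e$ and $\tau_t:=D_{i,t}\cdot p_{i,t}$ do not depend on $i$.
- **(P4)** $\mathbf e\cdot p_{i,T}=\sin\alpha$ and $\beta_{i,T+1}=(\sin\alpha)\,p_{i,T}$.

**Algorithm 1 (Reflected local SGD).** The inputs are a plan and a curvature $\Lambda\ge L$. Node $i$ stores $u_i\in\mathbb R^d$ and $X_i\in\mathbb R^{d\times3}$, both initially zero. In round $t=1,\dots,T$:

1. For each of its steps $p\to p'$, node $i$ computes a gradient estimate $g$ at
$$x=\frac{(B-a)u_i+X_i(p-p')}{B}$$
and updates
$$u_i\leftarrow\Big(1-\frac B{s'}\Big)u_i+\frac B{s'}\Big(x-\frac g\Lambda\Big),\qquad X_i\leftarrow X_i-\frac1\Lambda\, g\,(p-p')^\top.$$
2. Node $i$ sends $z_{i,t}=-2X_iD_{i,t}/\|D_{i,t}\|^2$. The server broadcasts
$$z_t=\sum_iw_{i,t}z_{i,t},\qquad w_{i,t}=\frac{\|D_{i,t}\|^2}{\sum_j\|D_{j,t}\|^2}.$$
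Nodes with $D_{i,t}=0$ are omitted, and an empty sum is zero.
3. Node $i$ sets $X_i\leftarrow X_i+z_tD_{i,t}^\top$.

The server outputs $\hat x=\sum_t\tau_tz_t$. Each node sends and receives one vector per round.

**Theorem 3.2 (Certificate of a plan).** Suppose node $i$ takes $N_i$ steps in total, using conditionally unbiased estimates of variance at most $\sigma_i^2$. For $\Lambda>L$,
$$\mathbb E[F(\hat x)-F_\star]\le\frac{\Lambda R^2}{2}\sin^2\alpha+\frac1{n(\Lambda-L)}\sum_iN_i\sigma_i^2 .$$
With exact gradients and $\Lambda=L$, the bound holds without the last term.

**Theorem 3.3 (Plans for unequal horizons).** For all $T\ge1$ and all horizons, there is an explicit plan in which node $i$ takes at most $h_i=\min\{H_i,3\}$ steps per round and $\alpha^2\le2c_H/T^2$. If all $H_i\ge3$, then $\alpha=\pi/(4T+2)$.

**Corollary 3.4 (Floor-free convex rate with unequal horizons).** Use this plan, average $\lfloor H_i/h_i\rfloor$ minibatch gradients per step, and take $\Lambda=L+\sqrt{15}\,\bar\sigma T^{3/2}/R$. Then
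$$\mathbb E[F(\hat x)-F_\star]\le\frac{LR^2}2\sin^2\alpha+\frac{8R\bar\sigma}{\sqrt T}\le c_H\frac{LR^2}{T^2}+\frac{8R\bar\sigma}{\sqrt T}. \tag{2}$$

The noise term vanishes for full local batches, and it tends to zero as all horizons grow. When noise dominates, one can pool all minibatches and run the one-node, one-step plan on $F$. Theorem 3.2 then gives $LR^2/T^2+2R\bar\sigma/\sqrt{nT}$, which is the known order of accelerated minibatch SGD.

## 4 Optimality Among All Local Methods

**Theorem 4.1 (Exact minimax error).** Let $n\ge2$ and $T\ge1$. For all finite horizons,
$$\mathcal E_T\ge\frac{LR^2}{2}\sin^2\frac{\pi}{4T+2}.$$
If all $H_i\ge3$, equality holds and Algorithm 1 attains it.

**Theorem 4.2 (Sharp constant for mixed horizons).** Fix the horizons. Suppose that neither $\{i:H_i=2\}$ nor $\{i:H_i\ge3\}$ has exactly one element. Then
$$\lim_{T\to\infty}\frac{T^2\mathcal E_T}{LR^2}=c_H.$$

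For equal horizons the constants are as follows.

| Horizon | $c_H$ |
|---|---|
| $1$ | $1$, the constant of OGM |
| $2$ | $\approx0.366$ |
| $3$ or more | $\pi^2/32\approx0.308$ |

The gain already appears at $T=2$. There the worst-case error of OGM is about $0.0619\,LR^2$, while Theorem 4.1 gives about $0.0477\,LR^2$.

## 5 Conclusion

Local steps reduce the optimal worst-case error even when the objectives have nothing in common. With exact gradients, the second step provides most of the gain, the third provides the rest, and further steps provide none. Formula (1) describes how unequal horizons combine. We leave sharp constants in the presence of noise open.

## Appendix A. Scalar lemmas and construction of the plan

The function $\Gamma$ is nondecreasing, with $\Gamma\ge1$ and $\Gamma(1)\le2\Gamma(0)$. Extend it by $\Gamma(0)$ to negative arguments. Define
$$\theta_0=0,\qquad \delta_t=\frac{\alpha}{\sqrt{\Gamma(\cos\theta_{t-1})}},\qquad\theta_t=\theta_{t-1}+2\delta_t.$$
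By continuity we can choose $\alpha\in(0,\pi/2)$ with $\theta_T+\alpha=\pi/2$. If $\Gamma\equiv1$, this gives $\alpha=\pi/(4T+2)$.

**Lemma A.1 (Angle bound).** We have $\alpha^2\le2c_H/T^2$.

*Proof.* Let $G_t=\sqrt{\Gamma(\cos\theta_t)}$. Monotonicity and the inequality $x\ge1+\ln x$ give
$$\sqrt{8c_H}\ge\alpha+\sum_t2\delta_tG_t=\alpha+2\alpha\sum_t\frac{G_t}{G_{t-1}}\ge\alpha+2\alpha T-\alpha\ln2\ge2\alpha T.\qquad\square$$

**Lemma A.2 (One round of a path).** For each $t$ there is a number $m_t$ with the following property. Let $h\in\{1,2,3\}$. From any unit vector with first coordinate $\cos\theta_{t-1}$, at most $h$ admissible steps reach first coordinate $\cos\theta_t$, within a plane
$$\mathbf e\cdot p=m_t+\mu\cdot p,\qquad \mu\perp\mathbf e,\qquad\|\mu\|^2\le\Gamma_h(\cos\theta_{t-1})\tan^2\delta_t .$$

*Proof.* For $t=1$, take the single step $\mathbf e\to(\cos\theta_1,\sin\theta_1,0)$, which has $a=B=s'$. Use $m_1=1$ and $\mu=(0,-\tan\delta_1,0)$.

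Let $t\ge2$. Put $\delta=\delta_t$ and $\bar\theta=\theta_{t-1}+\delta$, and define
$$m=m_t=\frac{\cos\bar\theta}{\cos\delta},\qquad\epsilon=\frac{\sin\delta}{\sin\bar\theta}.$$
The addition formulas give
$$\frac{m+\epsilon}{1+m\epsilon}=\cos\theta_{t-1},\qquad\frac{m-\epsilon}{1-m\epsilon}=\cos\theta_t,\qquad\frac{(1-m^2)\epsilon^2}{1-\epsilon^2}=\tan^2\delta. \tag{3}$$
In particular, $0<m\le\cos\theta_{t-1}$.

We also have $\epsilon\le1/2$. Indeed, $\delta\le\min\{\alpha,\sqrt2\delta_1\}$, so $\bar\theta\ge x:=(1+\sqrt2)\delta$ and $(3+\sqrt2)\delta\le\pi/2$. Hence $x<1$ and $\sin\bar\theta\ge\sin x\ge5x/6\ge2\delta$.

Choose $\psi\in(0,\pi)$ from the second column of the table below. Set
$$r=\frac{\epsilon}{\sin(h\psi/2)},\qquad\phi_k=\frac\pi2+\Big(k-\frac h2\Big)\psi,\qquad q_k=r\cos\phi_k\qquad(0\le k\le h).$$
Substitution gives the last two columns.

| $h$ | $1-\cos\psi$ | $q_0,\dots,q_h$ | $\dfrac{1-\epsilon^2}{\sin^2(h\psi/2)-\epsilon^2}$ |
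|---|---|---|---|
| 1 | $\dfrac{(1+m\epsilon)(1+\epsilon)}{1+m}$ | $\epsilon,-\epsilon$ | $\dfrac{2(1+m)(1+\epsilon)}{1+(2+m)\epsilon}$ |
| 2 | $\dfrac{1+m\epsilon}{1+m}$ | $\epsilon,0,-\epsilon$ | $\Big(1-\dfrac{m^2(1-\epsilon)}{(1+m)^2(1+\epsilon)}\Big)^{-1}$ |
| 3 | $\dfrac12$ | $\epsilon,\frac\epsilon2,-\frac\epsilon2,-\epsilon$ | $1$ |

The last column is positive, so $r<1$. It is also at most $\Gamma_h(m)$. Define
$$P_k=\frac{\big(m+q_k,\ \sqrt{(1-m^2)(1-r^2)}\cos\phi_k,\ \sqrt{1-m^2}\sin\phi_k\big)}{1+mq_k}.$$
Expanding the inner products gives
$$1-P_k\cdot P_l=\frac{(1-m^2)(1-\cos(\phi_k-\phi_l))}{(1+mq_k)(1+mq_l)},\qquad1-\mathbf e\cdot P_k=\frac{(1-m)(1-q_k)}{1+mq_k}. \tag{4}$$
Thus the $P_k$ are unit vectors. By (3), $P_0$ and $P_h$ have the required first coordinates. All $P_k$ lie in the stated plane with $\mu=(0,r\sqrt{(1-m^2)/(1-r^2)},0)$. By (3), $\|\mu\|^2$ is $\tan^2\delta$ times the last column, which proves the bound on $\mu$.

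By (4), a step with consecutive values $q,q'$ is admissible exactly when
$$0<q-q'\le1-\cos\psi\le\frac{(1+mq)(1-q')}{1+m}.$$
We check this using $\frac{1+mq}{1+m}\ge\frac{1+q}2$.

- For $h=1$, the last inequality is an equality, and $1-\cos\psi\ge(1+\epsilon)^2/2\ge2\epsilon$.
- For $h=2$, the last inequality follows from $m\le1$, and $1-\cos\psi\ge(1+\epsilon)/2\ge\epsilon$.
- For $h=3$, we have $q-q'\le\epsilon\le1/2$. The product $(1+q)(1-q')$ is $(1+\epsilon)(1-\epsilon/2)$ or $(1+\epsilon/2)^2$, and both are at least $1$.

Finally, rotate the path and $\mu$ about $\mathbf e$ to match the given starting point. $\square$

**Proof of Theorem 3.3.** For node $i$, concatenate the paths of Lemma A.2 with $h=h_i$, and call their plane vectors $\mu_{i,t}$. By convexity of the tangent,
$$M_t:=\frac1n\sum_i\|\mu_{i,t}\|^2\le\Gamma(\cos\theta_{t-1})\tan^2\delta_t\le\tan^2\alpha.$$
The quadratic $(1-\lambda)^2+\lambda^2M_t$ has minimum $M_t/(1+M_t)\le\sin^2\alpha$. It therefore equals $\sin^2\alpha$ at some $\lambda_t$. Put
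$$\beta_{i,t}=(1-\lambda_t)\mathbf e+\lambda_t\mu_{i,t}\quad(t\le T),\qquad\beta_{i,T+1}=(\sin\alpha)\,p_{i,T}.$$
This gives (P2), and (P4) holds because $\cos\theta_T=\sin\alpha$.

Every point of round $t$ satisfies $\beta_{i,t}\cdot p=\mathbf e\cdot p-\lambda_tm_t$, which proves (P1). This value is independent of $i$ at both ends of the round. So are $\beta_{i,t}\cdot\mathbf e=1-\lambda_t$, $\beta_{i,T+1}\cdot\mathbf e=\sin^2\alpha$ and $\beta_{i,T+1}\cdot p_{i,T}=\sin\alpha$. This proves (P3). Lemma A.1 bounds $\alpha$. $\square$

## Appendix B. Certificate and rate proofs

**Proof of Theorem 3.2.** Assume $\Lambda>L$. The exact-gradient case $\Lambda=L$ then follows because $\hat x$ is continuous in $\Lambda$. For a step put $\Delta=p-p'$, so that
$$\mathbf e\cdot\Delta=a,\qquad p\cdot\Delta=B,\qquad p'\cdot\Delta=-B,\qquad\|\Delta\|^2=2B .$$

*Step 1: removing the gradients at the optimum.* Let $g_i^\star=\nabla F_i(x_\star)$, so $\sum_ig_i^\star=0$. Subtract $g_i^\star$ from every gradient estimate of node $i$. We claim that the queries and broadcasts are unchanged, while the state at path point $p$ becomes
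$$u_i+g_i^\star/\Lambda,\qquad X_i+g_i^\star(\mathbf e-p)^\top/\Lambda .$$
The initial value of $u_i$ is irrelevant, since the first step has $a=B=s'$. Inductively, $Bx$ changes by $[(B-a)+(\mathbf e-p)\cdot\Delta]\,g_i^\star/\Lambda=0$, and the local update preserves the stated form. The sum $\sum_iX_iD_{i,t}$ is unchanged by (P3). This proves the claim.

Subtracting $\langle g_i^\star,\cdot\rangle$ from each $F_i$ does not change $F$. After also subtracting constants, we may assume $\nabla F_i(x_\star)=0$ and $F_i(x_\star)=0$ for all $i$.

*Step 2: the potential.* Let $F_i^*$ be the convex conjugate of $F_i$. The function $F_i^*-\|\cdot\|^2/(2\Lambda)$ is closed and $(1/L-1/\Lambda)$-strongly convex. Its conjugate $\varphi_i$ is therefore convex and $L\Lambda/(\Lambda-L)$-smooth, and
$$F_i(x)=\min_u\Big\{\varphi_i(u)+\frac\Lambda2\|x-u\|^2\Big\},\qquad\nabla\varphi_i\Big(x-\frac{\nabla F_i(x)}\Lambda\Big)=\nabla F_i(x). \tag{5}$$
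In particular, $\varphi_i(x_\star)=0$. During round $t$ define
$$V_i=s\,\varphi_i(u_i)+\frac\Lambda2\|X_i-x_\star\beta_{i,t}^\top\|_F^2 .$$
By (P2), initially $\frac1n\sum_iV_i\le\frac12\Lambda R^2\sin^2\alpha$.

*Step 3: a local step.* Drop the index $i$ from the state and condition on the past. Put
$$y=x-\frac g\Lambda,\qquad\bar y=\mathbb Ey,\qquad v=\frac{(B-a)u+ax_\star}B.$$
Smoothness and convexity of $\varphi$, together with (5), give
$$\mathbb E\varphi(y)\le\varphi(v)+\langle\mathbb Eg,\bar y-v\rangle+\frac{L\sigma_i^2}{2\Lambda(\Lambda-L)}.$$
Moreover, $\langle\mathbb Eg,\bar y-v\rangle\le\mathbb E\langle g,y-v\rangle+\sigma_i^2/\Lambda$. The two noise terms add up to at most $\sigma_i^2/(\Lambda-L)$.

Let $u'$ be the updated value of $u$. Admissibility and convexity give
$$s'\varphi(u')\le(s'-B)\varphi(u)+B\varphi(y),\qquad B\varphi(v)\le(B-a)\varphi(u).$$
With $Z=X-x_\star\beta_{i,t}^\top$, property (P1) gives $B(y-v)=Z\Delta-Bg/\Lambda$. Hence
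$$\mathbb E[s'\varphi(u')]-s\varphi(u)\le\mathbb E\Big[\langle g,Z\Delta\rangle-\frac B\Lambda\|g\|^2\Big]+\frac{B\sigma_i^2}{\Lambda-L}.$$
The term $\frac\Lambda2\|Z\|_F^2$ changes by exactly $-\langle g,Z\Delta\rangle+B\|g\|^2/\Lambda$. Since $B\le s'\le1-\sin\alpha<1$, the step increases $\mathbb EV_i$ by at most $\sigma_i^2/(\Lambda-L)$.

*Step 4: aggregation.* Stack the states as $\mathbf X=(X_1,\dots,X_n)\in\mathbb R^{d\times3n}$. Likewise form $\boldsymbol\beta_t\in\mathbb R^{3n}$ and $\mathbf D=\boldsymbol\beta_{t+1}-\boldsymbol\beta_t$. If $\mathbf D=0$, nothing changes. Otherwise aggregation multiplies $\mathbf X$ on the right by the reflection $I-2\mathbf D\mathbf D^\top/\|\mathbf D\|^2$. By (P2), this reflection maps $\boldsymbol\beta_t$ to $\boldsymbol\beta_{t+1}$. Thus $\sum_iV_i$ is unchanged on passing from $t$ to $t+1$.

*Step 5: the output.* A local step gives $s'u'=su+X\Delta-Bg/\Lambda$ and $X'p'=Xp'+Bg/\Lambda$. It therefore preserves $su+Xp$. Aggregation adds $\tau_tz_t$ to this vector. So at the end, $\hat x=su_i+X_ip_{i,T}$ for every $i$.

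By (P4), $\beta_{i,T+1}\cdot p_{i,T}=1-s$. Using (5) and convexity,
$$F_i(\hat x)\le\varphi_i\big(su_i+(1-s)x_\star\big)+\frac\Lambda2\big\|(X_i-x_\star\beta_{i,T+1}^\top)p_{i,T}\big\|^2\le V_i .$$
Average over $i$ and apply Steps 2–4. $\square$

**Proof of Corollary 3.4.** We have $N_i\le h_iT$ and $h_i/\lfloor H_i/h_i\rfloor\le15/H_i$. Hence $\frac1n\sum_iN_i\sigma_i^2\le15T\bar\sigma^2$. Also $\frac12\sin^2\alpha\le c_H/T^2\le1/T^2$. Substituting $\Lambda$ in Theorem 3.2 gives (2), since $2\sqrt{15}<8$. $\square$

## Appendix C. Lower-bound statements and proofs

Let $E=E_1\oplus\dots\oplus E_{T+1}$ be an orthogonal sum of copies of $\mathbb R^3$. Write $E_{\le t}$ and $E_{<t}$ for the partial sums, and fix unit vectors $e_t\in E_t$.

Each node $i$ receives finitely many affine functions on $E$, called *pieces*, arranged in groups $1,2,\dots$. Let $\varphi_i$ be the maximum of all its pieces, and let $\varphi_i^k$ be the maximum over the first $k$ groups. Let $S_i^k$ be the convex hull of $0$ and the slopes in the first $k$ groups. For $\rho>0$ define the convex $1$-smooth functions
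$$f_i(x)=\min_{\|u\|\le\rho}\Big\{\varphi_i(u)+\frac12\|x-u\|^2\Big\},\qquad f=\frac1n\sum_if_i .$$

**Lemma C.1 (Hiding later pieces).** Suppose that each query slot of node $i$ in round $t$ is assigned an index $k$ such that:

- **(a)** $S_i^k\subset E_{\le t}$.
- **(b)** $\varphi_i=\varphi_i^k$ on $W-S_i^k$. Here $W$ is spanned by $E_{<t}$ and the sets $S_i^{k'}$ of the node's earlier slots in that round.

Suppose also that $\varphi_i$ has a piece $c_i+\langle y_i,\cdot\rangle$ with $\sum_iy_i\in E_{T+1}$, and that $f$ has a minimizer of norm at most $R_0$. Then
$$\mathcal E_T\ge\frac{LR^2}{R_0^2}\,\mathcal G,\qquad\mathcal G:=\frac1n\sum_i\Big(c_i-\frac12\|y_i\|^2\Big)-\min f .$$

*Proof.* We may assume $\mathcal G>0$. Let $G$ bound the norms of all slopes. Fix a small $\varepsilon>0$, and then $\eta\in(0,\varepsilon]$ with $2G\eta(\rho+G)\le\varepsilon$. Lower every piece of group $k$ by $k\varepsilon$, and denote the resulting maxima by $\tilde\varphi_i$ and $\tilde\varphi_i^k$. For a uniformly random linear isometry $Q:E\to\mathbb R^d$, set
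$$F_i(x)=\min_{u\in\mathbb R^d,\ \|u\|\le\rho}\Big\{\tilde\varphi_i(Q^\top u)+\frac12\|x-u\|^2\Big\}+\frac{\sqrt\varepsilon}2\|x\|^2 .$$
These functions are convex and $(1+\sqrt\varepsilon)$-smooth. With constants independent of $d$,
$$F(x)\ge\min f-O(\varepsilon)+\tfrac{\sqrt\varepsilon}2\|x\|^2,\qquad F_\star\le\min f+\tfrac{\sqrt\varepsilon}2R_0^2.$$
Consequently $\|x_\star\|^2\le R_0^2+O(\sqrt\varepsilon)$.

Fix a method. In a *truncated run*, answer each query using the $\tilde\varphi_i^k$ of its slot in place of $\tilde\varphi_i$. By (a) and induction, each query $x$ in this run depends only on the seed and on $Q|_W$. The same holds for the output, with $W=E_{\le T}$.

Let $x'$ be the component of $x$ orthogonal to $QW$. Given the seed and $Q|_W$, the rest of $Q$ is uniform, so
$$\mathbb E\|Q^\top x'\|^2\le\frac{\dim E}{d-\dim E}\|x'\|^2 .$$
Take $d$ large. By Markov's inequality and a union bound, with probability at least $1-\varepsilon$ all queries and the output satisfy $\|Q^\top x'\|\le\eta\|x'\|$. We work on this event.

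The minimizer in a truncated answer has the form $u=\lambda(x-Qg)$ with $\lambda\in(0,1]$ and $g\in S_i^k$. Thus $\lambda\|x'\|\le\rho+G$, and $Q^\top u$ lies within $\eta(\rho+G)$ of $W-S_i^k$. On that set, (b) shows that every later lowered piece is at most $\tilde\varphi_i^k-\varepsilon$. The choice of $\eta$ gives $\tilde\varphi_i(Q^\top u)=\tilde\varphi_i^k(Q^\top u)$.

Since $\tilde\varphi_i\ge\tilde\varphi_i^k$ everywhere, $u$ also solves the untruncated problem. The true value and gradient therefore equal the truncated ones, and the two runs coincide.

Keep only the piece with slope $y_i$ and drop the constraint on $u$. Since $\sum_iy_i\perp E_{\le T}$,
$$F(\hat x)\ge\frac1n\sum_i\Big(c_i-\frac12\|y_i\|^2\Big)-O(\varepsilon)-G\eta\|\hat x\|+\frac{\sqrt\varepsilon}2\|\hat x\|^2 .$$
So the error is at least $\mathcal G-O(\sqrt\varepsilon)$ on the event, and it is always nonnegative. Some fixed $Q$ therefore gives expected error at least $\mathcal G-O(\sqrt\varepsilon)$. Rescale and let $\varepsilon\to0$. $\square$

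Both constructions estimate $\mathcal G$ in the same way. Let $u_i=\bar x-r_i$ with $\|u_i\|\le\rho$. Suppose all pieces of node $i$ are at most $\delta$ at $u_i$, and the piece with slope $y_i$ is at least $-\delta$ there. Then $f_i(\bar x)\le\delta+\frac12\|r_i\|^2$ and $c_i\ge-\langle y_i,u_i\rangle-\delta$. Hence
$$\mathcal G\ge\frac1n\sum_i\Big(-\langle y_i,\bar x\rangle-\frac12\|y_i-r_i\|^2\Big)-2\delta. \tag{6}$$

### C.1 Proof of Theorem 4.1

The upper bound follows from Theorems 3.2 and 3.3. We prove the lower bound.

*The instance.* Put $\alpha=\pi/(4T+2)$ and let $J_0$ be large. For $1\le t\le T$ set
$$J_t=\frac{\sin2\alpha}{4\sin2t\alpha},\qquad\kappa_t=\frac14\Big(\frac1{J_t}-\frac1{J_{t-1}}\Big).$$
Then $J_T=\frac12\sin\alpha$ and $\kappa_1=1-1/(4J_0)$, while $\kappa_t=\cos((2t-1)\alpha)/\cos\alpha$ for $t\ge2$. For large $J_0$, both sequences are positive and decreasing.

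Since $n\ge2$, we can choose unit vectors $o_{i,t}\in E_t$ orthogonal to $e_t$ with $\sum_io_{i,t}=0$. Define $y_{i,t}=2\sqrt{J_tJ_{t-1}}\,o_{i,t}$ and
$$y_i=\sum_{t\le T}y_{i,t}+\sqrt2J_Te_{T+1},\qquad r_i=\sum_{t\le T}\kappa_ty_{i,t},\qquad\bar x=-\sum_{t\le T}e_t-\frac{e_{T+1}}{\sqrt2}.$$
Put $u_i=\bar x-r_i$ and take $\rho>\max_i\|u_i\|$. For $t\le T$, let $P_{i,t}$ be the orthogonal projection onto
$$V_{i,t}=E_{<t}\oplus\mathbb R\big(\sqrt{J_t}\,e_t+\sqrt{J_{t-1}}\,o_{i,t}\big),$$
and let $P_{i,T+1}=I$. For $1\le t\le T+1$, group $t$ of node $i$ consists of the two pieces
$$\langle P_{i,t}y_i,\cdot\rangle-\langle y_i,u_i\rangle,\qquad\langle P_{i,t}r_i,\cdot\rangle-\langle r_i,u_i\rangle .$$
Assign index $t$ to every query slot of round $t$. The spaces $V_{i,t}$ increase with $t$, so on $V_{i,t}$ all later groups coincide with group $t$. Conditions (a) and (b) therefore hold for any horizons.

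*The minimizer.* Direct calculation gives
$$\langle y_{i,t},u_i\rangle=J_t-J_{t-1},\qquad\langle P_{i,t}y_{i,t},u_i\rangle=-J_{t-1}.$$
Hence $\langle P_{i,t}y_i,u_i\rangle=-J_0=\langle y_i,u_i\rangle$, so all pieces of the first kind vanish at $u_i$. For $t\le T$, monotonicity of $\kappa_t$ gives
$$\langle r_i-P_{i,t}r_i,u_i\rangle=\kappa_tJ_t-\sum_{l=t+1}^T\kappa_l(J_{l-1}-J_l)\ge\kappa_tJ_T\ge0.$$
So the pieces of the second kind are nonpositive at $u_i$, and the last one vanishes there.

It follows that $r_i\in\partial\varphi_i(u_i)$ and $\nabla f_i(\bar x)=r_i$. Since $\sum_ir_i=0$, the point $\bar x$ minimizes $f$. We may take $R_0^2=T+\frac12$.

*The gap.* By (6) with $\delta=0$,
$$\mathcal G\ge J_T-J_T^2-\frac12\sum_{t=1}^T4J_tJ_{t-1}(1-\kappa_t)^2 .$$
The first summand is $1/(16J_0)$. For $t\ge2$ we have $1-\kappa_t=2\sin(t\alpha)\sin((t-1)\alpha)/\cos\alpha$, so the summand equals
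$$\sin^2\alpha\,\tan(t\alpha)\tan((t-1)\alpha).$$
The subtraction formula for the tangent and the identity $T\alpha=\pi/4-\alpha/2$ give
$$\sum_{t=1}^T\tan(t\alpha)\tan((t-1)\alpha)=\frac{\tan T\alpha}{\tan\alpha}-T=\frac1{\sin\alpha}-1-T .$$
Therefore
$$\mathcal G\ge\frac{\sin^2\alpha}2\Big(T+\frac12\Big)-\frac1{32J_0}.$$
Apply Lemma C.1 and let $J_0\to\infty$. $\square$

### C.2 Proof of Theorem 4.2

The upper bound follows from Corollary 3.4. We prove the lower bound.

*Continuous profiles.* For $s\in(0,1]$ write $m=1-s$. Define
$$C_i(s)=\frac{2(1-m^2)}{\Gamma_{H_i}(m)},\qquad C(s)=\frac{2(1-m^2)}{\Gamma(m)},$$
so that $1/C=\frac1n\sum_i1/C_i$. Define $\omega_i$ and $\ell_i$ by the following table.

| $H_i$ | $C_i$ | $\omega_i$ | $\ell_i$ |
|---|---|---|---|
| $1$ | $s$ | $0$ | $1$ |
| $2$ | $4s-2s/(2-s)$ | $2/(2-s)$ | $4-2\omega_i$ |
| $\ge3$ | $4s-2s^2$ | $2$ | $0$ |

In each row,
$$C_i'=m\omega_i^2+\ell_i,\qquad\tfrac12s^2\omega_i^2=C_i-sC_i'. \tag{7}$$

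Fix $s_0\in(0,1)$ and let $K=\int_{s_0}^1ds/(2\sqrt C)$. The substitution $s=1-\cos\theta$ shows that $K^2\to c_H$ as $s_0\to0$. Let $s(\tau)$ solve $\dot s=2K\sqrt{C(s)}$ with $s(0)=s_0$, so that $s(1)=1$.

Regard all the quantities above as smooth functions of $\tau\in[0,1]$. Primes still denote derivatives in $s$. Put $j=K/\sqrt C$ and $j_i=jC/C_i$. Then
$$\frac1n\sum_ij_i=j,\qquad\frac1n\sum_ij_i^2C_i=K^2,\qquad\frac1n\sum_ij_i^2C_i'=j^2C'=-\dot j. \tag{8}$$
In particular, the functions $\chi_i=-\dot j_i-j_i^2C_i'$ sum to zero.

*The instance.* From here on, a subscript $t$ on a profile means evaluation at $\tau=t/T$, and $O(\cdot)$ may depend on $s_0$. Put $\gamma_{i,t}=j_{i,t}/T$ and $\gamma_{i,T+1}=\gamma_{i,T}$.

Choose unit vectors $o_{i,t}\in E_t$ orthogonal to $e_t$ that sum to zero over each of $\{i:H_i=2\}$ and $\{i:H_i\ge3\}$. This is possible because neither set is a singleton. Define
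$$y_i=\sum_{t\le T}\Big(\omega_{i,t}\gamma_{i,t}o_{i,t}+\frac{\chi_{i,t}}{T^2}e_t\Big)+\gamma_{i,T}e_{T+1},$$
$$r_i=\sum_{t\le T}m_t\omega_{i,t}\gamma_{i,t}o_{i,t},\qquad\bar x=-\sum_{t\le T+1}e_t,\qquad u_i=\bar x-r_i.$$
Then $\frac1n\sum_iy_i=j(1)e_{T+1}/T$.

Take $\rho=\max_i\|u_i\|$, so $\rho^2=T+O(1)$. The function $f$ is coercive. At a minimizer its gradient vanishes, so that minimizer is the average of the $n$ inner minimizers, each of norm at most $\rho$. Thus we may take $R_0=\rho$.

In round $t$, node $i$ has one or two *stages* $(\zeta,\nu)$. With $\zeta^\pm=(e_t\pm o_{i,t})/\sqrt2$, they are:

- for $H_i=1$, the stage $(e_t,\gamma_{i,t})$;
- for $H_i=2$, the stage $(\zeta^+,\sqrt2\gamma_{i,t})$ followed by $(\zeta^-,(2-\omega_{i,t})\gamma_{i,t}/\sqrt2)$;
- for $H_i\ge3$, the stage $(\zeta^+,\langle y_i,\zeta^+\rangle)$.

Number the node's stages chronologically. For stage $k$ in round $t$, let $U_k$ be spanned by $E_{<t}$ and the vector $\zeta$ of any earlier stage of that round. Group $k$ is a single piece with slope $P_{U_k}y_i+\nu_k\zeta_k$ and intercept $c^{(k)}$, where
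$$c^{(1)}=j_i(0)/T,\qquad c^{(k+1)}=c^{(k)}-\nu_k\big(\nu_k-\langle y_i,\zeta_k\rangle\big)_+.$$
One final group has slope $y_i$ and the next intercept in this recursion. If $H_i\le2$, assign the query slots to the stages in order. Otherwise assign all slots of a round to its single stage.

Condition (a) is clear. To check (b), consider a point of $U_k-\lambda\zeta_k$. Every later piece $l$ exceeds piece $k$ there by
$$c^{(l)}-c^{(k)}+\lambda\big(\nu_k-\langle y_i,\zeta_k\rangle\big).$$
If $H_i\le2$, this is nonpositive for $\lambda\in[0,\nu_k]$. If $H_i\ge3$, it is zero for every real $\lambda$. In both cases these points cover $W-S_i^k$, so (b) holds.

*The gap.* Over round $t$ the intercept drops by $\ell_{i,t}\gamma_{i,t}^2+O(T^{-3})$. Every slope of round $t$ has $e_t$-coordinate $\gamma_{i,t}+O(T^{-2})$ and $o_{i,t}$-coordinate $O(T^{-1})$. Count the final piece as belonging to round $T+1$. A piece of round $t$ then takes the following value at $u_i$:
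$$\frac{j_i(0)}T-\frac1{T^2}\sum_{l<t}\big(\ell_ij_i^2+\chi_i+m\omega_i^2j_i^2\big)(l/T)-\gamma_{i,t}+O(T^{-2}).$$
By (7), the summand is $-\dot j_i$. Comparing the Riemann sum with its integral shows that the whole expression is $O(T^{-2})$.

We can therefore apply (6) with $\delta=O(T^{-2})$. Using (7), (8) and $j\dot s=2K^2$,
$$\begin{aligned}
\liminf_{T\to\infty}T\mathcal G&\ge j(1)-\int_0^1\frac1{2n}\sum_is^2\omega_i^2j_i^2\,d\tau\\
&=j(1)-\int_0^1(K^2+s\dot j)\,d\tau=s_0j(0)+K^2\ge K^2 .
\end{aligned}$$
Lemma C.1 now gives $\liminf_TT^2\mathcal E_T/(LR^2)\ge K^2$. Letting $s_0\to0$ completes the proof. $\square$
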